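\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\vspace*{3mm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnn}{\mathbb{R}^{n\times n}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ol}{\overline}
\newcommand{\wG}{\widetilde{G}}
\newcommand{\he}{\widehat{\eta}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}

\title{Lower Bounds for Riemannian Inexact Newton Methods for Nonnegative Inverse Eigenvalue Problems}
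\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Bai, and Jin write the nonnegative inverse eigenvalue problem as an equation $S\odot S=Q(\La+V)Q^T$ on a product manifold. Their regularized Newton-CG method converges quadratically if the differential is surjective at an accumulation point. We determine how slow convergence can be without this assumption. For each $n\ge3$ we give a realizable real spectrum and, for each small $\eps$, an open set of starting points near a solution from which $\Omega(\eps^{-1/2+1/(2n-2)})$ iterations are needed to reach residual $\eps$. This holds for every method that uses the same retraction and keeps its true and linearized residuals within a fixed multiple of the initial residual. From these points the Newton-CG method breaks down, and with a relaxed safeguard it needs $\Omega(\eps^{-1+1/(n-1)})$ iterations. The limiting exponents $1/2$ and $1$ are optimal for starting points near a solution. We also give spectra of order five for which the equation is solvable, but the Newton-CG method breaks down and the relaxed method cannot converge linearly, unless an entry of $S$ vanishes exactly at some iterate. With exact linear solves and a fixed backtracking factor, this exception concerns only a null set of starting points.
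\end{abstract}

\section{Introduction}
A real matrix is nonnegative if none of its entries is negative. Such matrices describe Markov chains, population models, and economic input-output models, whose long-run behavior is governed by the eigenvalues. This leads to the nonnegative inverse eigenvalue problem:

\medskip
{\bf NIEP.} {\em For a list $\la_1,\ldots,\la_n$ closed under complex conjugation, construct a nonnegative matrix of order $n$ with this spectrum.}
\medskip

Solvability conditions are surveyed in \cite{JMPP}. Numerical approaches include gradient flows \cite{CD91} and alternating projections \cite{O06}. Zhao, Bai, and Jin \cite{ZBJ} turned the NIEP into an equation $G(X)=0$ on a manifold and proposed a Riemannian inexact Newton-CG method. They proved quadratic convergence under the assumption that $\mathrm{D}G$ is surjective at an accumulation point. The later dogleg method for the symmetric problem \cite{ZYBJ} rests on the same kind of assumption. Steidl and Winkler \cite{SW20} observed that the underlying parametrization misses some matrices with nonreal eigenvalues. Our results have a different cause, since $G(X)=0$ is solvable in all our examples.

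For general equations, Levenberg--Marquardt methods converge quadratically under a local error bound \cite{YF01,FY05}. They have also been analyzed under H\"older error bounds and the {\L}ojasiewicz inequality \cite{AAFV,SRA}, and Newton-type methods converge linearly to certain singular solutions \cite{IKS}. One may therefore hope that at least linear convergence survives for the NIEP when surjectivity is dropped. The lower bounds known to us, such as those of Jarre \cite{J13} for descent methods and of Yudin and Gasnikov \cite{YG26} for Gauss--Newton methods, use functions designed to be hard. They do not decide this question, in which only the spectrum can be chosen.

In this paper, we show that linear convergence does not survive. Throughout, we use the retraction of \cite{ZBJ} and a positive regularization parameter in the Newton-CG method.

First, take a nonnegative spectrum whose largest element is double and whose other elements are simple. For each small $\eps$ we find an open set of starting points near a solution from which $\Omega(\eps^{-1/2+1/(2n-2)})$ iterations are needed to reach $\|G\|\le\eps$. The steps may be chosen in any way, provided that the true and linearized residuals stay within a fixed multiple of the initial residual. From the same points the method of \cite{ZBJ} breaks down, and it needs $\Omega(\eps^{-1+1/(n-1)})$ iterations once its safeguard is relaxed (Theorem \ref{th:lower}). Near any solution for any spectrum, the corresponding exponents are smaller than $1/2$ and $1$ (Theorem \ref{th:upper}). Hence both bounds have optimal exponents as $n\to\infty$.

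Second, the starting point need not be chosen adversarially. For the roots of $(z-1)^5-\tau(z-1)^2-1$ with small $\tau>0$, the method of \cite{ZBJ} breaks down and every infinite run of the relaxed method has $\sum_k\|G(X^k)\|^{1/2}=\infty$, unless a matrix entry vanishes exactly at some iterate. With exact linear solves and a fixed backtracking factor, the conclusion holds for almost every starting point (Theorem \ref{th:all}).

The idea that a narrow curved valley forces short steps is taken from the study of Rosenbrock-type functions \cite{J13}. It is also known that squared variables can slow down first-order methods when strict complementarity fails \cite{OLPW}. What is new here is that the spectrum alone can force these effects, in the second example at every solution. That example uses the equality case of the trace inequality of Loewy and London \cite{LL78} and Johnson \cite{J81}. The upper bounds follow the standard {\L}ojasiewicz argument \cite{AB09,P16} and are included to establish sharpness.

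We use the following notation. The Frobenius norm is $\|\cdot\|$, the Hadamard product is $\odot$, and $[A,B]=AB-BA$. The matrix units are $E_{ij}$, and $J^*$ is the adjoint of $J$. The digraph of a matrix $M$ has an edge $i\to j$ of weight $M_{ij}$ whenever $M_{ij}\neq0$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the fixed data, such as $n$ and the parameters of the method.

The paper is arranged as follows. Section \ref{sec:methods} describes the methods. Section \ref{sec:complexity} contains the lower and upper bounds, and section \ref{sec:all} the example of order five. Section \ref{sec:ext} treats prescribed entries, and section \ref{sec:con} concludes.

\section{Riemannian inexact Newton methods}\label{sec:methods}
In this section, we recall the equation and the algorithm of \cite{ZBJ} and define a wider class of methods.

\subsection{Reformulation}
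Let $\La$ be block diagonal, with a block $\left[\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right]$ for each prescribed nonreal pair $a\pm b\ii$, followed by the real eigenvalues. Let $\cv$ be the space of strictly block upper triangular matrices for this partition, and let $\mathcal{O}(n)$ be the orthogonal group. For $X=(S,Q,V)$ in $\cx:=\Rnn\times\mathcal{O}(n)\times\cv$, we always write
\[
C=S\odot S,\qquad T=\La+V,\qquad A=QTQ^T.
\]
The equation to be solved is
\begin{equation}\label{eq:G}
G(X):=C-A=0.
\end{equation}
Distances in $\cx$ are measured in the ambient Euclidean norm. We identify a tangent vector $(\Delta S,Q\Omega,\Delta V)$, where $\Omega^T=-\Omega$, with $\Delta X=(\Delta S,\Omega,\Delta V)$. Then $J=J(X):=\mathrm{D}G(X)$ is given by
\begin{equation}\label{eq:J}
J\Delta X=2S\odot\Delta S-Q([\Omega,T]+\Delta V)Q^T.
\end{equation}
For $Z\in\Rnn$ and $Y=Q^TZ^TQ$ we have $\langle Z,J\Delta X\rangle=2\langle S\odot Z,\Delta S\rangle-\tr([T,Y]\Omega)-\tr(Y\Delta V)$. Hence the first component of $J^*Z$ is $2S\odot Z$, and the other two vanish if $Z^T$ is a polynomial in $A$. Moreover,
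\begin{equation}\label{eq:ker}
J^*Z=0\iff S\odot Z=0,\quad Y\text{ is block upper triangular},\quad [T,Y]\text{ is symmetric}.
\end{equation}

The retraction is $R_X(\Delta X)=(S+\Delta S,\,QU(\Omega),\,V+\Delta V)$, where $U(\Omega)$ is the orthogonal factor in the QR decomposition of $I+\Omega$ with positive diagonal in the triangular factor. By Appendix A, there is $\kappa\ge1$ such that, for all $X$ and $\Delta X$, we have $\|R_X(\Delta X)-X\|\le\kappa\|\Delta X\|$ and
\begin{equation}\label{eq:rem}
\begin{gathered}
G(R_X(\Delta X))-G(X)-J\Delta X=\Delta S\odot\Delta S-QFQ^T,\\
\tr F=0,\qquad \|F\|\le3\kappa^2\|\Omega\|\,(\|T\|\|\Omega\|+\|\Delta V\|).
\end{gathered}
\end{equation}
In particular, for $X$ in a bounded set, this remainder has norm at most $L\|\Delta X\|^2$ for a constant $L$.

\subsection{The methods}
Given iterates $X^k=(S^k,Q^k,V^k)$, put $J_k=J(X^k)$ and $r_k=\|G(X^k)\|$.

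\begin{algorithm}\label{alg} {\rm ({\bf Riemannian inexact Newton-CG method})}
\begin{description}
\item[Step 0.] Fix $\sigma_{\max},t\in(0,1)$, $\eta_{\max}\in[0,1)$, $\he\in[0,1]$, and $0<\theta_{\min}<\theta_{\max}<1$. Take $X^0\in\cx$ and $k=0$.
\item[Step 1.] Stop if $r_k=0$. Otherwise put $\sigma_k=\min\{\sigma_{\max},r_k\}$ and look for $\Delta Z^k$ with
\begin{equation}\label{eq:tol}
\|(J_kJ_k^*+\sigma_k)\Delta Z^k+G(X^k)\|\le\min\{\eta_{\max},r_k\}\,r_k
\end{equation}
such that $\xi^k=J_k^*\Delta Z^k$ and $p_k=r_k-\|G(X^k)+J_k\xi^k\|$ satisfy the safeguard
\begin{equation}\label{eq:safe}
p_k>0,\qquad p_k\ge(1-\he)r_k.
\end{equation}
\item[Step 2.] Starting from $\theta_k=1$, multiply $\theta_k$ by factors in $[\theta_{\min},\theta_{\max}]$ until
\begin{equation}\label{eq:ls}
\|G(R_{X^k}(\theta_k\xi^k))\|\le r_k-t\theta_kp_k.
\end{equation}
Put $\Delta X^k=\theta_k\xi^k$ and $X^{k+1}=R_{X^k}(\Delta X^k)$, increase $k$, and return to Step 1.
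\end{description}
\end{algorithm}

For $\he<1$ this is the method of \cite{ZBJ}, where $\Delta Z^k$ is computed by CG. We call it the {\em original method}. We call the case $\he=1$ the {\em relaxed method}. A run {\em breaks down} if Step 1 yields no admissible $\Delta Z^k$. Unless stated otherwise, our results hold for all admissible choices of $\Delta Z^k$ and $\theta_k$. In particular, a better linear solver cannot prevent the breakdowns below.

For $K\ge1$, we call a sequence $X^{k+1}=R_{X^k}(\Delta X^k)$ {\em $K$-confined} if
\[
\|G(X^{k+1})\|\le Kr_0\quad\text{and}\quad\|G(X^k)+J_k\Delta X^k\|\le Kr_0\qquad\text{for all }k.
\]
Nothing is assumed about how the steps are found. Algorithm \ref{alg} produces $1$-confined sequences, and it still does so under any other rule for $\sigma_k\ge0$. The same is true of inexact Newton backtracking methods \cite{EW94} and of dogleg and trust-region methods based on the linearized residual. It is also true of their nonmonotone versions that compare with the largest of several previous residuals \cite{GLL}. Undamped Newton iterations need not be confined.

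On the steps of Algorithm \ref{alg}, we have the following estimates.

\begin{lemma}\label{lem:step}
Condition \eqref{eq:tol} implies $\|\Delta Z^k\|\le2r_k/\sigma_k$ and $\|\xi^k\|^2\le r_k^2/\sigma_k$. If $r_k\le\sigma_{\max}$, it also implies $\|\xi^k\|^2\le2p_k+4r_k^2$, and the accepted step satisfies
\begin{equation}\label{eq:energy}
\|\Delta X^k\|^2\le\frac2t(r_k-r_{k+1})+4r_k^2.
\end{equation}
\end{lemma}
\begin{proof}
Drop the index and put $\wG=-(J\xi+\sigma\Delta Z)$. By \eqref{eq:tol}, $\|\wG-G\|\le\min\{r,r^2\}$, so $\|\wG\|\le2r$. Since $\langle J\xi,\Delta Z\rangle=\|\xi\|^2$,
\[
\|\wG\|^2=\|J\xi\|^2+2\sigma\|\xi\|^2+\sigma^2\|\Delta Z\|^2\ge4\sigma\|\xi\|^2.
\]
This gives the first two bounds. If $\sigma=r$, the same identity and $\wG+J\xi=-r\Delta Z$ give
\[
2r\|\xi\|^2\le\|\wG\|^2-\|\wG+J\xi\|^2\le4r(\|\wG\|-\|\wG+J\xi\|)\le4r(p+2r^2).
\]
Finally, \eqref{eq:energy} follows from \eqref{eq:ls} and $\theta\le1$.
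\end{proof}

The next lemma shows that the original method breaks down whenever linear convergence is impossible.

\begin{lemma}\label{lem:orig}
Let $\he<1$ and $\beta=\max\{1,r_0/\sigma_{\max}\}$. Every run satisfies
\[
\sum_k\|\Delta X^k\|\le\frac{2\sqrt{\beta r_0}}{t(1-\he)}.
\]
If the run is infinite, then $r_k$ tends to zero at least geometrically.
\end{lemma}
\begin{proof}
We have $\|\xi^k\|^2\le\beta r_k$ and $r_k-r_{k+1}\ge t\theta_k(1-\he)r_k$. Therefore
\[
\|\Delta X^k\|\le\frac{\sqrt\beta\,(r_k-r_{k+1})}{t(1-\he)\sqrt{r_k}}\le\frac{2\sqrt\beta\,(\sqrt{r_k}-\sqrt{r_{k+1}})}{t(1-\he)},
\]
and summation proves the first claim. The iterates are thus bounded. By \eqref{eq:rem}, $\|G(R_{X^k}(\theta\xi^k))\|\le r_k-\theta p_k+L\theta^2\beta r_k$ for $0<\theta\le1$. Hence \eqref{eq:ls} holds as soon as $L\beta\theta_k\le(1-t)(1-\he)$, so $\inf_k\theta_k>0$. This proves the second claim.
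\end{proof}

\section{Complexity analysis}\label{sec:complexity}
In this section, we bound the number of iterations needed near a solution, first from below and then from above.

\subsection{Lower bounds}
Fix $n\ge3$ and real numbers $\rho>\la_3>\cdots>\la_n\ge0$. For small $\delta\ge0$ we prescribe
\[
\La=\La_\delta:=\Diag(\rho+\delta,\rho-\delta,\la_3,\ldots,\la_n).
\]
Let $\ol T=\La_0+E_{12}$, and let $\ol S$ be its entrywise square root. Then $\ol X=(\ol S,I,E_{12})$ solves \eqref{eq:G} for $\delta=0$. The $n-1$ edges in
\[
\ce=\{(2,3),(3,4),\ldots,(n-1,n),(n,1)\}
\]
complete the edge $(1,2)$ to a cycle through all vertices. All constants in this subsection are independent of $\delta$.

We need three lemmas. The first says that a confined step near $\ol X$ is short. No a priori bound on the step is assumed.

\begin{lemma}\label{lem:short}
There is $\mu>0$ with the following property. Let $\|X-\ol X\|+\delta\le\mu$ and $0<r\le1$. If $\|G(X)\|$, $\|G(X)+J\Delta X\|$, and $\|G(R_X(\Delta X))\|$ are all at most $r$, then $\|\Delta X\|\lesssim\sqrt r$.
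\end{lemma}
\begin{proof}
The implied constants in this proof do not depend on $\mu$, once $\mu$ is small. By \eqref{eq:rem},
\begin{equation}\label{eq:two}
\|J\Delta X\|\le2r,\qquad\|\Delta S\odot\Delta S-QFQ^T\|\le2r.
\end{equation}
Since $\tr F=0$, taking the trace gives
\begin{equation}\label{eq:diag}
\sum_i(\Delta S_{ii})^2\le2\sqrt n\,r.
\end{equation}

Let $\low(M)$ be the lower triangle of $M$, including the diagonal. We claim that $\Omega\mapsto\low([\Omega,\ol T])$ is injective on skew-symmetric matrices. The $(1,1)$ entry of $[\Omega,\ol T]$ is $-\Omega_{21}$. For $i\ge3$ and $j<i$, the $(i,j)$ entry is $(\ol T_{jj}-\la_i)\Omega_{ij}$, with the additional term $\Omega_{i1}$ when $j=2$. As $\ol T_{jj}\ne\la_i$, these entries vanish only if $\Omega=0$.

By \eqref{eq:J},
\[
\low(Q^T(J\Delta X)Q)=\low(2\ol S\odot\Delta S)-\low([\Omega,\ol T])+O\big(\mu(\|\Delta S\|+\|\Omega\|)\big).
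\]
The first term on the right involves only the diagonal of $\Delta S$. Hence, for small $\mu$, \eqref{eq:two} and \eqref{eq:diag} give $\|\Omega\|\lesssim\sqrt r+\mu\|\Delta S\|$. Then \eqref{eq:J} gives $\|\Delta V\|\lesssim\sqrt r+\|\Delta S\|$. By the Cauchy--Schwarz inequality, \eqref{eq:two}, and \eqref{eq:rem},
\[
\|\Delta S\|^2\le n\|\Delta S\odot\Delta S\|\lesssim r+(\sqrt r+\mu\|\Delta S\|)(\sqrt r+\|\Delta S\|).
\]
For small $\mu$, the term $\mu\|\Delta S\|^2$ is absorbed by the left side. It follows that $\|\Delta S\|\lesssim\sqrt r$, and the same bound then holds for $\Omega$ and $\Delta V$.
\end{proof}

The second lemma quantifies the fact that an irreducible nonnegative matrix has a simple Perron root.

\begin{lemma}\label{lem:res}
There are $c_1,c_2>0$ such that, if $\|X-\ol X\|+\delta$ is small,
\[
\|G(X)\|\ge c_1\prod_{(i,j)\in\ce}S_{ij}^2-c_2\delta^2.
\]
\end{lemma}
\begin{proof}
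A real matrix $M$ near $\ol T$ has exactly two eigenvalues near $\rho$. Let $f(M)$ be the square of their difference. It is a symmetric polynomial in an isolated group of eigenvalues, so $f$ is real analytic, and hence Lipschitz, near $\ol T$. Since $f(A)=4\delta^2$, we have $f(C)-4\delta^2\lesssim\|G(X)\|$. It remains to prove that $\prod_\ce C_{ij}\lesssim f(C)$.

Let $\varrho$ be the Perron root of $C$, which is one of the two eigenvalues near $\rho$, and put $N=\operatorname{adj}(\varrho I-C)$. The path formula for cofactors \cite{MODW} states that
\[
N_{ij}=\sum_\pi w(\pi)\det(\varrho I-C[\pi^c]).
\]
Here $\pi$ runs over the simple paths from $i$ to $j$, $w(\pi)$ is the product of the edge weights, and $C[\pi^c]$ is the principal submatrix on the vertices outside $\pi$. Empty products and determinants equal $1$. Every term is nonnegative, because no principal submatrix of $C$ has spectral radius above $\varrho$. Keeping one term in each sum, we get
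\[
N_{12}\ge C_{12}\det(\varrho I-C[\{3,\ldots,n\}])\gtrsim1,\qquad N_{21}\ge\prod_\ce C_{ij}.
\]
Since $N$ has rank at most one, $(\tr N)^2\ge4N_{11}N_{22}=4N_{12}N_{21}$. On the other hand, $\tr N$ is the product of the differences between $\varrho$ and the other $n-1$ eigenvalues of $C$. Thus $(\tr N)^2\lesssim f(C)$, which completes the proof.
\end{proof}

The third lemma provides points at which the residual is this small.

\begin{lemma}\label{lem:start}
For small $s>0$ and $\delta\ge0$, there is $X(s,\delta)\in\cx$ with first component $\ol S+s\sum_\ce E_{ij}$ such that $\|G(X(s,\delta))\|\lesssim s^{2n-2}+\delta^2$, and $X(s,\delta)\to\ol X$ as $(s,\delta)\to0$.
\end{lemma}
\begin{proof}
Put $C=\ol T+s^2\sum_\ce E_{ij}$. Apart from loops, its digraph is a single cycle, so
\[
\det(zI-C)=(z-\rho)^2\prod_{j\ge3}(z-\la_j)-s^{2n-2}.
\]
The coefficients differ from those of $\det(zI-\La_\delta)$ by $O(s^{2n-2}+\delta^2)$. The matrix $\ol T$ is nonderogatory, so the gradients of $\tr M,\ldots,\tr M^n$ are linearly independent at $M=\ol T$. Hence the map from a matrix to its characteristic polynomial is a submersion there. Consequently, some real matrix $A$ with the spectrum of $\La_\delta$ satisfies $\|C-A\|\lesssim s^{2n-2}+\delta^2$.

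Take a Schur form $A=Q(\La_\delta+V)Q^T$ with all $Q_{ii}\ge0$. This defines $X(s,\delta)$. As $(s,\delta)\to0$, every limit point of $(Q,V)$ gives a Schur form of $\ol T$ with diagonal $\La_0$. An invariant subspace of a nonderogatory matrix is determined by the characteristic polynomial of the restriction. The limit of $Q$ is therefore upper triangular and orthogonal with nonnegative diagonal. Thus $Q\to I$ and $V\to E_{12}$.
\end{proof}

We can now prove the lower bounds. The case $\delta=0$ concerns one fixed spectrum, for example $\{n-1,n-1,n-2,\ldots,1\}$.

\begin{theorem}\label{th:lower}
Fix $K\ge1$ and the parameters of Algorithm {\rm\ref{alg}}. There are $c,\eps_0>0$ and nonempty open sets $\mathcal U_{\eps,\delta}\subset\cx$, defined for $0<\eps\le\eps_0$ and $0\le\delta\le c\sqrt\eps$ and shrinking to $\ol X$ as $\eps\to0$, with the following properties. For $\La=\La_\delta$ and every $X^0\in\mathcal U_{\eps,\delta}$:
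\begin{enumerate}
\item[\rm(a)] no $K$-confined sequence reaches $r_k\le\eps$ with $k\le c\,\eps^{-\frac12+\frac1{2n-2}}$;
\item[\rm(b)] no run of the relaxed method reaches $r_k\le\eps$ with $k\le c\,\eps^{-1+\frac1{n-1}}$;
\item[\rm(c)] every run of the original method breaks down at an iterate with $r_k>\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Define $s$ by $c_1(s/2)^{2n-2}=3\eps$, and require $c_2\delta^2\le\eps$. Let $\mathcal U_{\eps,\delta}$ and $\mathcal B$ be the open balls in $\cx$ with center $X(s,\delta)$ and radii $\eps$ and $s/2$. For small $\eps$ we have $\eps\le s/4$, and Lemmas \ref{lem:short} and \ref{lem:res} apply throughout $\mathcal B$. Lemma \ref{lem:start} gives $r_0\lesssim\eps$, so we may also assume $Kr_0\le1$ and $r_0\le\sigma_{\max}$.

On $\mathcal B$ we have $S_{ij}\ge s/2$ for all $(i,j)\in\ce$, and so $\|G\|\ge2\eps$ by Lemma \ref{lem:res}. To reach residual $\eps$, a sequence must therefore leave $\mathcal B$. If $X^m$ is its first point outside $\mathcal B$, then
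\begin{equation}\label{eq:exit}
\sum_{k<m}\|\Delta X^k\|\ge\frac s{4\kappa}.
\end{equation}

(a) By Lemma \ref{lem:short} with $r=Kr_0$, each term in \eqref{eq:exit} is $O(\sqrt\eps)$. Hence $m\gtrsim s/\sqrt\eps\gtrsim\eps^{-1/2+1/(2n-2)}$.

(b) By \eqref{eq:exit}, the Cauchy--Schwarz inequality, and \eqref{eq:energy},
\[
s^2\lesssim m\sum_{k<m}\|\Delta X^k\|^2\le\frac2t\,mr_0+4(mr_0)^2.
\]
Since $s\le1$, this forces $mr_0\gtrsim s^2$. Hence $m\gtrsim s^2/\eps\gtrsim\eps^{-1+1/(n-1)}$.

(c) By Lemma \ref{lem:orig}, the total length of the steps is $O(\sqrt\eps)=O(s^{n-1})$. As $n\ge3$, this excludes \eqref{eq:exit} for small $\eps$. So $r_k\ge2\eps$ throughout the run. By Lemma \ref{lem:orig} again, the run is finite, and it can only end by breaking down.
\end{proof}

We note that the theorem also applies to problems covered by \cite{ZBJ}. Let $\la_n>0$ and let $\delta>0$ be small. Then $J$ is surjective at the solution with $Q=I$ and $C=T=\La_\delta+E_{12}$. Indeed, in \eqref{eq:ker} the matrix $[T,Y]$ is strictly upper triangular and symmetric, hence zero. Since $T$ has distinct eigenvalues, $Y$ is a polynomial in $T$. Its diagonal vanishes, so $Y=0$. Nevertheless, the choice $\delta=c\sqrt\eps$ gives lower bounds of order $\delta^{-1+1/(n-1)}$ in (a) and $\delta^{-2+2/(n-1)}$ in (b). Thus the cost can grow like a power of the reciprocal of the gap between the two largest eigenvalues.

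\subsection{Upper bounds}
The following result shows that no spectrum has local exponents as large as the limiting values $1/2$ and $1$.

\begin{theorem}\label{th:upper}
Let $\widetilde X$ be a solution of \eqref{eq:G} for an arbitrary $\La$. There are $\vartheta\in(1/2,1)$ and $K\ge1$ such that, for all $X^0$ near $\widetilde X$ and all $\eps\in(0,1]$:
\begin{enumerate}
\item[\rm(a)] the relaxed method does not break down, satisfies $\sum_k\|\Delta X^k\|\lesssim r_0^{1-\vartheta}$, converges to a solution, and reaches $r_k\le\eps$ in $O(\eps^{-(2\vartheta-1)})$ iterations;
\item[\rm(b)] some $K$-confined sequence reaches $r_k\le\eps$ in $O(\eps^{-(\vartheta-1/2)})$ iterations.
\end{enumerate}
\end{theorem}
\begin{proof}
The {\L}ojasiewicz inequality \cite{L65} states that a real analytic function $\psi$ satisfies $\|\operatorname{grad}\psi\|\gtrsim|\psi|^\alpha$ near any of its zeros, for some $\alpha<1$. Applied to $\|G\|^2$, it gives $\big\|\operatorname{grad}\|G\|\big\|\gtrsim\|G\|^\vartheta$ near $\widetilde X$, wherever $G\ne0$, for some $\vartheta\in(1/2,1)$.

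(a) Consider an iterate $X$ near $\widetilde X$ and drop the index. Put $M=L+1$ and $\varphi(\zeta)=\|G(R_X(\zeta))\|$. Let $\zeta$ minimize $\varphi+2M\|\cdot\|^2$, so that $\varphi(\zeta)+2M\|\zeta\|^2\le r$. If $\varphi(\zeta)\le r/2$, then $\varphi(\zeta)+M\|\zeta\|^2\le3r/4$. Otherwise $4M\|\zeta\|=\|\nabla\varphi(\zeta)\|\gtrsim r^\vartheta$, because $\zeta$ is small and $\mathrm DR_X(\zeta)$ is close to the identity. In both cases, $b=\|G+J\zeta\|$ satisfies
\[
b+\|\zeta\|^2\le\varphi(\zeta)+M\|\zeta\|^2\le r-a,\qquad a:=c_3r^{2\vartheta},
\]
with a constant $c_3>0$.

Let $\Delta Z$ satisfy \eqref{eq:tol}, and let $\wG$ be as in Lemma \ref{lem:step}. The vector $\xi$ minimizes $\|\wG+J\,\cdot\|^2+r\|\cdot\|^2$. Since $b\le r\le1$,
\[
\|\wG+J\xi\|^2\le(b+r^2)^2+r\|\zeta\|^2\le r(r-a+3r^2).
\]
Hence $p\ge a/2-5r^2/2\ge\max\{a/4,r^2\}$ for small $r$. So \eqref{eq:safe} holds, and $\|\xi\|^2\le6p$ by Lemma \ref{lem:step}. It follows that $\varphi(\theta\xi)\le r-\theta p+6L\theta^2p$ for $0<\theta\le1$, so the accepted $\theta$ is bounded below. Therefore
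\[
r_k-r_{k+1}\gtrsim r_k^{2\vartheta},\qquad r_k-r_{k+1}\gtrsim\|\Delta X^k\|^2.
\]
Together these give $\|\Delta X^k\|\lesssim(r_k-r_{k+1})r_k^{-\vartheta}\lesssim r_k^{1-\vartheta}-r_{k+1}^{1-\vartheta}$. By induction, the iterates stay near $\widetilde X$ and the length bound holds. By convexity, the first inequality also gives $r_{k+1}^{1-2\vartheta}-r_k^{1-2\vartheta}\gtrsim1$ as long as $r_{k+1}>0$. This proves (a).

(b) We may assume $r_0>\eps$. In a run from (a), each step has norm at most $\sqrt{r_0}$. Group consecutive steps into blocks of total length between $\sqrt{r_0}$ and $2\sqrt{r_0}$, allowing the last block to be shorter and to contain infinitely many steps. There are $O(r_0^{1/2-\vartheta})$ blocks, and the last ends at a solution. Since $R_X$ is locally invertible, uniformly in $X$, the two ends of a block are joined by one step of norm $O(\sqrt{r_0})$. By \eqref{eq:rem}, its linearized residual is $O(r_0)$. These steps form the required sequence.
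\end{proof}

Part (b) is an existence statement rather than an algorithm. It shows that a local lower bound with exponent $1/2$ cannot hold for all confined sequences.

\section{Slow convergence from almost every starting point}\label{sec:all}
The starting points in Theorem \ref{th:lower} depend on $\eps$. In this section, we remove this dependence for Algorithm \ref{alg}. Let $n=5$, and prescribe the roots of
\begin{equation}\label{eq:poly}
(z-1)^5-\tau(z-1)^2-1,
\end{equation}
where $\tau>0$ is small and fixed. They are simple and consist of two nonreal pairs and one real number. The two pairs may appear in $\La$ in either order. Indices are read modulo $5$. For $\gamma\in\R^5$ put
\[
P=\sum_iE_{i,i+1},\qquad B_\gamma=P+\sum_i\gamma_iE_{i,i-2}.
\]
We call the five positions $(i,i-2)$ {\em chords}. We shall see that every solution has a zero chord, whereas a rapidly convergent run cannot drive a nonzero chord to zero in the limit.

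\subsection{The solutions}
We first describe all nonnegative realizations.

\begin{lemma}\label{lem:real}
Let $C\ge0$ have characteristic polynomial \eqref{eq:poly}. After a simultaneous permutation of rows and columns, $C=I+DB_\gamma D^{-1}$, where $D$ is a positive diagonal matrix, $\gamma\ge0$, $\sum_i\gamma_i=\tau$, and at least one $\gamma_i$ is zero.
\end{lemma}
\begin{proof}
Put $B=C-I$. By Newton's identities, the traces of $B^2,B^3,B^4,B^5$ are $0,3\tau,0,5$. From
\[
0=\tr B^2=\sum_iB_{ii}^2+\sum_{i\ne j}B_{ij}B_{ji}
\]
we see that $B$ is nonnegative and has no loops or $2$-cycles. Since $\tr B^4=0$, it has no $4$-cycles. Since $\tr B^5>0$, it has a closed walk of length $5$, which must be a cycle. Label this cycle $i\to i+1$. An edge $i\to i-1$ or $i\to i+2$ would create a $2$-cycle or a $4$-cycle, so all other edges are chords. Not all chords are present, for otherwise $i\to i-2\to i-4\to i-1\to i$ would be a $4$-cycle.

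A closed walk of length $\ell$ with $k$ chords satisfies $\ell\equiv3k\pmod5$. Hence the labelled cycle is the only closed walk of length $5$, and its weight is $1$. A diagonal similarity makes each of its edge weights equal to $1$. Each $3$-cycle contains exactly one chord, so $\sum_i\gamma_i=\tau$.
\end{proof}

A simultaneous permutation, applied also to the rows of $Q$, is a symmetry of \eqref{eq:G} and of Algorithm \ref{alg}. We may therefore label any given solution as in Lemma \ref{lem:real}.

Equation \eqref{eq:G} also requires the $2$-by-$2$ blocks of the Schur form to be normal. The next lemma, proved in Appendix B, deals with this requirement.

\begin{lemma}\label{lem:normal}
For all sufficiently small $\tau>0$, equation \eqref{eq:G} has a solution. At every solution, the columns $q_j$ of $Q$ give four linearly independent vectors
\[
q_1\odot q_1-q_2\odot q_2,\qquad q_1\odot q_2,\qquad q_3\odot q_3-q_4\odot q_4,\qquad q_3\odot q_4.
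\]
\end{lemma}

We can now compute the kernel of the adjoint at every solution.

\begin{lemma}\label{lem:coker}
For sufficiently small $\tau>0$ and every solution $X$, the kernel of $J(X)^*$ is spanned by $(C-I)^T$.
\end{lemma}
\begin{proof}
The matrix $(C-I)^T$ satisfies \eqref{eq:ker}, since $C-I$ has no loops or $2$-cycles. Conversely, let $J^*Z=0$. By \eqref{eq:ker}, $[T,Y]$ is block upper triangular and symmetric, and its diagonal blocks are commutators and so have trace zero. Thus $[C,Z^T]=Q[T,Y]Q^T$ is a linear combination of $q_1q_1^T-q_2q_2^T$, $q_1q_2^T+q_2q_1^T$, and the two analogous matrices formed from $q_3,q_4$. Its diagonal vanishes because $C\odot Z=0$. By Lemma \ref{lem:normal}, $[C,Z^T]=0$.

As $C$ has distinct eigenvalues, $Z^T=h(C-I)$ for a polynomial $h(z)=\sum_{j=0}^4h_jz^j$. The condition $C\odot Z=0$ says that $h(B_\gamma)_{ji}=0$ whenever $i=j$ or $i\to j$ is an edge. On the diagonal it reads
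\[
h_0+h_3(\gamma_i+\gamma_{i+1}+\gamma_{i+2})=0\qquad\text{for all }i.
\]
If $h_3\ne0$, then $\gamma_i=\gamma_{i+3}$ for all $i$, so $\gamma$ is constant, contrary to Lemma \ref{lem:real}. Hence $h_0=h_3=0$. A nonzero chord lies on a $3$-cycle but on no closed walk of length $2$ or $5$, so its condition gives $h_2=0$. The condition for an edge $i\to i+1$ then gives $h_4=0$.
\end{proof}

\subsection{Sublinear convergence and breakdown}
The following estimate controls the relative change of the chords in one iteration.

\begin{lemma}\label{lem:chord}
Let $\tau>0$ be sufficiently small, and let $\widetilde X$ be a solution, labelled as in Lemma {\rm\ref{lem:real}}. For all $X$ near $\widetilde X$, all $Z\in\R^{5\times5}$, and all $i$,
\[
|Z_{i,i-2}|\lesssim\|J(X)^*Z\|+\|G(X)\|^{1/2}\|Z\|.
\]
\end{lemma}
\begin{proof}
Put $r=\|G(X)\|$ and write $C-I=H+N$, where $H$ is diagonal and $N\ge0$ has zero diagonal. Since $\tr(A-I)^2=\tr(A-I)^4=0$ and $\|C-A\|=r$,
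\begin{equation}\label{eq:traces}
\|H\|^2+\sum_{i,j}N_{ij}N_{ji}\lesssim r,\qquad\tr N^4\lesssim r+\|H\|\lesssim\sqrt r.
\end{equation}
One term of $\tr N^4$ is $N_{i-2,i}N_{i,i+1}N_{i+1,i+2}N_{i+2,i+3}$, and its last three factors are bounded away from zero. Hence $N_{i-2,i}\lesssim\sqrt r$. Also $\|S\odot N^T\|^2=\sum N_{ij}N_{ji}^2\lesssim r$ by \eqref{eq:traces}. The matrix $Z_X=(A-I)^T=H+N^T+O(r)$ therefore satisfies
\begin{equation}\label{eq:ZX}
|(Z_X)_{i,i-2}|\lesssim\sqrt r,\qquad\|J(X)^*Z_X\|=2\|S\odot Z_X\|\lesssim\sqrt r.
\end{equation}

Let $\mathcal W$ be the orthogonal complement of $Z_{\widetilde X}$. For $X$ near $\widetilde X$, we can write $Z=\alpha Z_X+Z'$ with $Z'\in\mathcal W$ and $|\alpha|\lesssim\|Z\|$. By Lemma \ref{lem:coker} and continuity, $J(X)^*$ is uniformly bounded below on $\mathcal W$. Thus
\[
\|Z'\|\lesssim\|J(X)^*Z'\|\lesssim\|J(X)^*Z\|+\sqrt r\,\|Z\|.
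\]
Together with the first bound in \eqref{eq:ZX}, this proves the lemma.
\end{proof}

We now state the main result of this section.

\begin{theorem}\label{th:all}
For all sufficiently small $\tau>0$, equation \eqref{eq:G} for the spectrum \eqref{eq:poly} is solvable, and the following hold for all parameters of Algorithm {\rm\ref{alg}}.
\begin{enumerate}
\item[\rm(a)] Suppose that no $S^k$ in a run has a zero entry. Then no iterate is a solution, and the run either breaks down or satisfies
\begin{equation}\label{eq:div}
\sum_{k=0}^\infty\|G(X^k)\|^{1/2}=\infty.
\end{equation}
For the original method, the run breaks down.
\item[\rm(b)] If the linear system in Step {\rm1} is solved exactly and Step {\rm2} uses one fixed factor, then the hypothesis of {\rm(a)} holds for almost every $X^0\in\cx$.
\item[\rm(c)] Every solution has a neighborhood with the following property. If $X^0$ lies in it and $S^0$ has no zero entry, then the original method breaks down, while the relaxed method converges to a solution and satisfies \eqref{eq:div}.
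\end{enumerate}
\end{theorem}

In particular, \eqref{eq:div} rules out $r_k=O(k^{-q})$ for every $q>2$.

\medskip
\begin{proof}
Solvability is part of Lemma \ref{lem:normal}.

(a) No iterate is a solution, by Lemma \ref{lem:real}. Suppose that the run is infinite and $\sum_k\sqrt{r_k}<\infty$. For large $k$ we have $\sigma_k=r_k$, so Lemma \ref{lem:step} gives $\|\Delta Z^k\|\le2$ and $\|J_k^*\Delta Z^k\|\le\sqrt{r_k}$. Hence $X^k$ converges to a solution, which we label as in Lemma \ref{lem:real}. By Lemma \ref{lem:chord}, for large $k$ and all $i$,
\begin{equation}\label{eq:mult}
S^{k+1}_{i,i-2}=S^k_{i,i-2}\,(1+2\theta_k\Delta Z^k_{i,i-2}),\qquad|\Delta Z^k_{i,i-2}|\lesssim\sqrt{r_k}.
\end{equation}
The product of these factors converges absolutely, and no factor is zero. So all five chords have nonzero limits, which contradicts Lemma \ref{lem:real}. This proves \eqref{eq:div}. By Lemma \ref{lem:orig}, an infinite run of the original method cannot satisfy \eqref{eq:div}.

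(b) Each iteration applies one of the countably many maps
\[
\Psi(X)=R_X\big(-\theta(J^*J+\sigma)^{-1}J^*G(X)\big),
\]
where $\theta$ is a power of the fixed factor and either $\sigma=\sigma_{\max}$ or $\sigma=\|G(X)\|$. These maps are real analytic on $\cx'=\cx\setminus G^{-1}(0)$. For given $(Q,V)$, only finitely many $S$ solve \eqref{eq:G}, so the algebraic set $G^{-1}(0)$ has codimension at least $25$. Hence $\cx'$ has two components, given by $\det Q=\pm1$. They are exchanged by $Q\mapsto-Q$, which commutes with $\Psi$.

We claim that $\mathrm D\Psi$ is invertible somewhere. At a critical point of $\psi=\frac12\|G\|^2$ with $\sigma>0$,
\[
\mathrm D\Psi=(J^*J+\sigma)^{-1}\mathcal H,\qquad\mathcal H:=J^*J+\sigma-\theta\operatorname{Hess}\psi.
\]
If $\sigma=\sigma_{\max}$, then $\Psi$ is analytic on all of $\cx$. At a solution $\operatorname{Hess}\psi=J^*J$, so $\mathcal H$ is positive definite. If $\sigma=\|G\|$, we use
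\[
\psi=\tfrac12\|S\odot S\|^2-\langle S\odot S,A\rangle+\tfrac12\|\La\|^2+\tfrac12\|V\|^2.
\]
Each point $(0,Q,0)$ is critical, and there $\sigma=\|\La\|>1$. At such a point, $\mathcal H$ is the direct sum of the scalars $\sigma+2\theta A_{ij}$, acting on the entries of $\Delta S$, and a positive definite operator acting on $(\Omega,\Delta V)$. As $\tau\to0$, $\La$ tends to a matrix orthogonally similar to $I+P$. For small $\tau$ we can thus choose $Q$ with all $A_{ij}>-1/2$, and then $\mathcal H$ is positive definite. This proves the claim.

By analyticity, $\mathrm D\Psi$ is invertible almost everywhere, so preimages of null sets under $\Psi$ are null. The set on which $S$ has a zero entry is null and contains $G^{-1}(0)$. The union of its preimages under all finite compositions of the maps $\Psi$ is therefore null.

(c) Let $\widetilde X$ be a solution. A run of the original method is an initial part of a run of the relaxed method. By Theorem \ref{th:upper}, every run that starts sufficiently near $\widetilde X$ stays in any prescribed neighborhood of $\widetilde X$, and the relaxed method converges to a solution. Thus \eqref{eq:mult} holds for all $k$, with $|\Delta Z^k_{i,i-2}|<1/2$, so no chord ever vanishes. Every solution near $\widetilde X$ contains the same $5$-cycle as $\widetilde X$ and hence has a zero at one of the same five chords. The proof of (a) uses only these entries, so its conclusions follow.
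\end{proof}

\section{Extensions}\label{sec:ext}
In \cite{ZBJ}, the method is also applied when the entries $C_{ij}$ with $(i,j)$ in a set $\mathcal L$ are prescribed. Up to a translation of $S$, this amounts to restricting $G$ to the submanifold of $\cx$ on which the corresponding $S_{ij}$ are fixed.

Take the spectrum $\La_0$ of section \ref{sec:complexity} and any set $\mathcal L$ disjoint from $\ce$, and prescribe $C_{ij}=\ol T_{ij}$ on $\mathcal L$. The submanifold contains $\ol X$ and all points $X(s,0)$. Lemmas \ref{lem:short} and \ref{lem:res} remain true under restriction, and the proofs of Lemmas \ref{lem:step} and \ref{lem:orig} are unchanged. Hence Theorem \ref{th:lower} with $\delta=0$ holds for this problem as well, with relatively open sets of starting points. This allows any number of prescribed entries up to $n^2-n+1$.

\section{Conclusions}\label{sec:con}
Without the surjectivity assumption, the quadratic convergence theorem of \cite{ZBJ} cannot be replaced even by linear convergence. Taken over all orders and spectra, the worst local complexity exponent is $1$ for the relaxed Newton-CG method and $1/2$ for the best confined sequences. In order five there are solvable problems on which, with exact solves and a fixed backtracking factor, the original method fails from almost every starting point.

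These results concern exact arithmetic and special spectra, so they do not conflict with the fast convergence reported in \cite{ZBJ} for spectra of random positive matrices. They show that a method that is locally fast for all spectra must allow large increases of the true or linearized residual, or use another retraction or formulation. We do not know whether such a method exists, or whether the exponents in Theorem \ref{th:lower} are the worst possible for a fixed $n$.

\vskip5mm\noindent{\bf Appendix A.} Here we verify \eqref{eq:rem}. The matrix $I+\Omega$ is nonsingular for every skew-symmetric $\Omega$, so $U=U(\Omega)$ is real analytic. It is bounded and equals $I+\Omega+O(\|\Omega\|^2)$ near $0$. Hence there is $\kappa\ge1$ with $\|U-I\|\le\kappa\|\Omega\|$ and $\|U-I-\Omega\|\le\kappa\|\Omega\|^2$ for all $\Omega$. The identity in \eqref{eq:rem} holds with
\[
F=U(T+\Delta V)U^T-T-[\Omega,T]-\Delta V,
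\]
which has trace zero. The bound on $F$ follows from
\begin{align*}
F={}&(U-I-\Omega)T+T(U-I-\Omega)^T+(U-I)T(U-I)^T\\
&+(U-I)\Delta VU^T+\Delta V(U-I)^T.
\end{align*}

\vskip5mm\noindent{\bf Appendix B.} Here we prove Lemma \ref{lem:normal}. Let $\omega=e^{2\pi\ii/5}$ and $f_b=(\omega^{bj})_{j=1}^5$, so that $Pf_b=\omega^bf_b$. For some $a\in\{1,2\}$, the first block of $\La$ has an eigenvalue near $1+\omega^a$ and the second has one near $1+\omega^{2a}$. For $\gamma$ near $0$, choose eigenvectors $v,w$ of $B_\gamma$ that depend smoothly on $\gamma$ and equal $f_a,f_{2a}$ at $\gamma=0$.

Suppose that $C=I+DB_\gamma D^{-1}$ has the spectrum \eqref{eq:poly}. Normalize $D^2=\Diag(d)$ by $\sum_jd_j=1$. Put $x=Dv$, and let $y$ be the component of $Dw$ orthogonal to $x$ and $\bar x$ in $\mathbb C^5$. We claim that $C=Q(\La+V)Q^T$ for some $Q$ and $V$ if and only if $x^Tx=y^Ty=0$.

The $2$-by-$2$ blocks of $\La$ have eigenvectors $(1,\pm\ii)^T$. In such a decomposition, $x$ and $y$ are therefore multiples of $q_1\pm\ii q_2$ and $q_3\pm\ii q_4$, so $x^Tx=y^Ty=0$. Conversely, under these two equations the normalized real and imaginary parts of $x$ and $y$ are orthonormal. Complete them to an orthogonal matrix $Q$. After changing the signs of $q_2$ and $q_4$ if necessary, $Q^TCQ\in\La+\cv$. This proves the claim.

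With the bilinear form $(u,u')_d=\sum_jd_ju_ju'_j$, the two equations are equivalent to
\[
\Phi(d,\gamma):=\left((v,v)_d,\ (w,w)_d-\frac{2(w,v)_d(w,\bar v)_d}{(v,\bar v)_d}\right)=0.
\]
The map $\Phi$ is smooth for $d$ in the closed unit simplex and $\gamma$ near $0$. Writing $\widehat d(b)=\sum_jd_j\omega^{bj}$, we get
\[
\Phi(d,0)=\big(\widehat d(2a),\ \widehat d(4a)-2\widehat d(3a)\widehat d(a)\big).
\]
The number $\widehat d(3a)$ is the conjugate of $\widehat d(2a)$, and $\pm2a,\pm4a$ are the four nonzero residues modulo $5$. Hence the only zero of $\Phi(\cdot,0)$ in the closed simplex is $d^0=(1/5,\ldots,1/5)$. The derivative there is $u\mapsto(\widehat u(2a),\widehat u(4a))$, an isomorphism from $\{u\in\R^5:\sum_ju_j=0\}$ onto $\mathbb C^2$.

For $\gamma=(\tau,0,0,0,0)$, the digraph of $B_\gamma$ has one $5$-cycle and one $3$-cycle, so its characteristic polynomial is $z^5-\tau z^2-1$. For small $\tau$, the implicit function theorem gives a positive $d$ with $\Phi(d,\gamma)=0$. Thus \eqref{eq:G} is solvable.

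Finally, by Lemma \ref{lem:real}, every solution gives a zero of $\Phi$ with $\|\gamma\|\le\tau$, after a permutation. By compactness of the simplex, $d\to d^0$ as $\tau\to0$, uniformly over all solutions. Hence $x\odot x\to f_{2a}/5$ and $y\odot y\to f_{4a}/5$. The real and imaginary parts of these two limits are linearly independent. The same is therefore true of $x\odot x$ and $y\odot y$ for small $\tau$, and their real and imaginary parts span the same space as the four vectors in the lemma.

\end{document}
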